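# Estimating Treatment Effects Faster than Root-n with Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) can estimate the treatment effect in Partially Linear Regression (PLR). Reizinger et al. (2025) compare its asymptotic variance with that of Orthogonal Machine Learning (OML) when the confounding is linear. We determine the best attainable accuracy when the confounding is nonlinear and is estimated by a black box with error $\delta$. If the treatment regression is sufficiently accurate, the minimax mean squared error is governed by $1/(nI_*(\delta))$. Here $I_*(\delta)$ is the least Fisher information that the outcome noise retains under an independent perturbation of size $\delta$. A smoothed ICA estimator attains this bound, including the constant, without knowing the source distributions. It is never less efficient than OML, and it converges faster than $n^{-1/2}$ exactly when the outcome noise has infinite Fisher information. For uniform noise the optimal rate is $\sqrt{\delta/n}$. For exponential noise the minimax mean squared error is asymptotically $1.228\ldots\times\delta/n$.

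## 1 Introduction

This paper finds the optimal accuracy of treatment effect estimation in the nonlinear PLR model (Robinson, 1988) under the assumption that defines ICA: independence of the sources. The standard tool for PLR is OML (Chernozhukov et al., 2018; Mackey et al., 2018; Jin et al., 2025). OML fits the confounding effects with any regression method and then solves a moment equation that is insensitive to the fitting error. However good the fits are, its error is of order at least $n^{-1/2}$.

Reizinger et al. (2025) propose reading the treatment effect off an ICA decomposition. Their Theorem 3.1 gives asymptotic variances for kurtosis-based FastICA and for higher-order OML, and concludes that either may be the smaller one. It requires linear confounding, twelve moments, and nonzero excess kurtosis in every source. They leave open both the nonlinear case and the effect of errors in the estimated nuisances.

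We address these questions for an ICA estimator that learns its contrast function from black-box residuals. Independence lets the estimator use fine features of the outcome noise, such as a jump in its density. Nuisance error blurs those features. It therefore determines the leading *variance* term, whereas in OML it affects only the bias. Our **main contributions** are the following:

- We prove a finite-sample minimax lower bound in terms of $I_*(\delta)$ and attain it with an asymptotically normal ICA estimator. The result covers multiple treatments and every outcome noise law with finite variance (Thm. 3.1).
- We derive sharp rates faster than $n^{-1/2}$ for outcome noise with jumps, power singularities, or finite support (Prop. 3.2), and a closed-form constant for exponential noise (Prop. 3.3).
- In linear PLR we obtain asymptotic variance $1/I(\varepsilon)$, where $I(\varepsilon)$ is the Fisher information of the outcome noise. For non-Gaussian $\varepsilon$ this is below the OML variance at every confounding strength (Cor. 3.4).

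## 2 Background

**Partially Linear Regression (PLR).** We observe $n$ independent copies of $(X,T,Y)\in\mathbb R^d\times\mathbb R^k\times\mathbb R$, where

$$T=g(X)+\eta,\qquad Y=\theta\cdot T+f(X)+\varepsilon ,\tag{1}$$

and $X,\eta,\varepsilon$ are independent. The laws of $\eta$ and $\varepsilon$ are fixed and centered. We assume $\mathbb E|\eta|^4<\infty$, $\Sigma=\operatorname{Cov}(\eta)\succ0$, and $0<\operatorname{Var}(\varepsilon)<\infty$.

**Independent Component Analysis (ICA).** ICA looks for a linear map that makes the observations independent. FastICA (Hyvärinen, 1999) takes Newton steps on a fixed measure of non-Gaussianity. For regular sources, learning the source scores $-p'/p$ makes linear ICA efficient at rate $n^{-1/2}$ (Chen and Bickel, 2006).

**Treatment Effect Estimation.** We use the structure-agnostic framework of Balakrishnan et al. (2023), in which only the accuracy of the nuisance estimates is known. Jin et al. (2025) show that non-Gaussian treatment noise reduces the bias of OML and that Gaussian noise prevents such a reduction. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) sharpen the bias in terms of the errors of the learners. These works do not exploit independence of the outcome noise, and their bounds retain an $n^{-1/2}$ term. With independence, smooth nuisances, and finite Fisher information, the efficient covariance $\Sigma^{-1}/I(\varepsilon)$ is classical (Bickel, 1982; Cuzick, 1992; Schick, 1993).

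### 2.1 Role of Fisher Information in ICA and OML

Let $I(W)=4\int((\sqrt p)')^2$ if $W$ has a density $p$ with locally absolutely continuous square root, and let $I(W)=\infty$ otherwise. As a function of the law, $I$ is convex and weakly lower semicontinuous (Huber, 1964). It decreases under convolution. Also $I(W)\ge1/\operatorname{Var}(W)$, with equality only for Gaussian $W$. Thus $\operatorname{Var}(\varepsilon)I(\varepsilon)$ measures non-Gaussianity. OML cannot profit from it, because its moment equations are linear in the outcome.

Infinite information permits fast rates in parametric problems. Gupta et al. (2023), building on Stone (1975), estimate the center of an unknown symmetric law with variance given by a *smoothed* Fisher information, for smoothing radii of order at least $n^{-1/13}$. Our Newton step borrows their combination of a kernel score estimate and added noise. Compton and Schramm (2026) give Hellinger-modulus bounds for linear regression with an unknown error law. Reiß and Selk (2017) obtain rates of the form $\sqrt{\delta/n}$ for linear functionals of a Hölder boundary, with $\delta$ the rate for the boundary itself. These results do not cover unrestricted nonlinear confounding. Table 1 summarizes the PLR guarantees.

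| Method | Reference | Nuisance | Error when bias is negligible |
|---|---|---|---|
| OML | Chernozhukov et al. (2018) | black box | $n^{-1/2}$ |
| Higher-order OML | Mackey et al. (2018); Jin et al. (2025) | black box | $n^{-1/2}$ |
| FastICA | Reizinger et al. (2025) | linear | $n^{-1/2}$ |
| Smoothed ICA | Thm. 3.1 | black box | $(nI_*(\delta))^{-1/2}$ |

*Table 1: Guarantees in PLR with independent sources. As $\delta\to0$, $I_*(\delta)$ increases to $I(\varepsilon)$, which may be infinite.*

## 3 Estimating Treatment Effects with Smoothed ICA

Let $\hat g$ and $\hat q$ be estimates of $g$ and $q=\theta\cdot g+f$. They come from independent data, and we treat them as fixed. The residuals $R=T-\hat g(X)$ and $S=Y-\hat q(X)$ satisfy

$$R=\eta+\Gamma,\qquad S=\theta\cdot R+\varepsilon+\Delta,\tag{2}$$

where $\Gamma=(g-\hat g)(X)$ and $\Delta=(f-\hat q+\theta\cdot\hat g)(X)$. This is a noisy linear ICA model, and $(-\theta,1)$ is the unmixing row for $\varepsilon$.

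**Method summary.** Smoothed ICA (Appx. A) estimates this row in three phases:

1. Compute a least squares pilot from the residuals.
2. Take Newton steps with a thresholded kernel estimate of the score, lowering the bandwidth to $\delta/\log n$.
3. Take one last step that uses almost all of the sample.

Its only input besides the residuals is the error level $\delta$.

### 3.1 Nonlinear PLR with estimated nuisances

We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable.

**Definition 3.1 (Model class).** $\mathcal P(\gamma,\delta)$ consists of the models (1) with $\theta\in[-1,1]^k$ and any measurable $f,g$ such that

$$\|\Delta\|_2\le\delta,\qquad\|\Gamma\|_4\le\gamma,\qquad\|\Gamma\Delta\|_2\le\gamma\delta .$$

The minimax risk is $\mathfrak M_n=\inf_{\hat\theta}\sup_{\mathcal P(\gamma,\delta)}\mathbb E|\hat\theta-\theta|^2$. Estimators in the infimum may know the laws of $X,\eta,\varepsilon$.

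The third constraint is automatic if $|\Gamma|\le\gamma$ or $\|\Delta\|_4\le\delta$. In statements about $\mathfrak M_n$ we assume that $X$ has no atoms. The guarantees for our estimator hold uniformly over all laws of $X$, and on any fixed cube of values of $\theta$.

**Definition 3.2 (Least information and Hellinger modulus).** Set

$$I_*(\delta)=\inf\{I(\varepsilon+U):\ U\text{ independent of }\varepsilon,\ \mathbb EU^2\le\delta^2\}.$$

With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, let $h(x)$ be the distance $H$ between the laws of $\varepsilon$ and $\varepsilon+x$. Set $\omega(\delta)=\sup_{|x|\le\delta}h(x)$.

By §2.1, $(\operatorname{Var}(\varepsilon)+\delta^2)^{-1}\le I_*(\delta)\le\delta^{-2}$. Moreover, $I_*$ is convex and nonincreasing as a function of $\delta^2$, and $I_*(\delta)\uparrow I(\varepsilon)$ as $\delta\downarrow0$. We also have $\omega(\delta)\le\delta\sqrt{I(\varepsilon)}/2$.

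**Definition 3.3 (Edge of order $\alpha$).** Let $\mu$ be the law of $\varepsilon$, and let $F_t$ denote the closed $t$-neighborhood of a set $F$. We say that $\varepsilon$ has an *edge of order* $\alpha\in[0,2)$ if the following holds for some finite set $F$. Off $F$, the law $\mu$ has a density $p_\varepsilon$ with locally absolutely continuous square root. Some $x_0\in F$ is the minimum or maximum of the support. As $t\downarrow0$,

$$\mu(F_t)\lesssim t^\alpha,\qquad\int_{\mathbb R\setminus F_t}((\sqrt{p_\varepsilon})')^2\lesssim t^{\alpha-2},\qquad\mu[x_0-t,x_0+t]\gtrsim t^\alpha .$$

Uniform and exponential laws have $\alpha=1$. Gamma laws with shape $\alpha<2$ have order $\alpha$. Finitely supported laws have $\alpha=0$.

**Assumption 3.1 (Nuisance accuracy).** The levels $\gamma,\delta$ depend on $n$, and $\delta\to0$. For some $\kappa>0$ and all large $n$,

$$\gamma\,\omega(\delta)\le n^{-\kappa}\,\delta\sqrt{I_*(2\delta)},\tag{3}$$

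and one of the following holds:

- **(A)** $\mathbb E|\varepsilon|^s<\infty$ for some $s\ge2$, and $n\delta^{3+2/s}\ge n^\kappa$.
- **(B)** $\varepsilon$ has an edge of order $\alpha$, $n\delta^\alpha\ge n^\kappa$, and $\delta\ge n^{-1/\kappa}$.

Case (A) imposes no smoothness, symmetry, or shape on $\varepsilon$. Both cases allow $\delta$ to vanish arbitrarily slowly. In both, (3) holds for some $\kappa$ whenever $\gamma\omega(\delta)=O(n^{-1/2})$, because $n\delta^2I_*(2\delta)$ grows polynomially (use Lem. B.3 in case (B)).

### 3.2 Smoothed ICA and the exact minimax risk

Let $L=\log n$, and let $Z$ be an independent variable with density $\operatorname{sech}(x)/\pi$. Our main result is proved in Appx. C.1 and C.2.

**Theorem 3.1 (Optimal efficiency).**

**(i)** *For all $n$, $\gamma\ge0$, and $\delta>0$,*

$$\mathfrak M_n\ge\operatorname{tr}\big[(nI_*(\delta)\Sigma+\pi^2\mathrm{Id})^{-1}\big].$$

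**(ii)** *Under Assum. 3.1, the smoothed ICA estimator, projected onto $[-1,1]^k$, satisfies uniformly over $\mathcal P(\gamma,\delta)$*

$$\big(\mathbb E|\hat\theta-\theta|^2\big)^{1/2}\le\frac{\sqrt{\operatorname{tr}\Sigma^{-1}}+o(1)+O(\sqrt n\,\gamma\,\omega(\delta))}{\sqrt{nJ_n}},$$

*where $J_n=I(\varepsilon+\Delta+\delta Z/L)\ge I_*((1+1/L)\delta)$.*

**(iii)** *Suppose in addition that $\sqrt n\,\gamma\,\omega(\delta)\to0$. Along any sequence of models in the class, the unprojected estimator and the statistics $\hat J,\hat\Sigma$ of Appx. A satisfy*

$$\sqrt{nJ_n}\,(\hat\theta-\theta)\Rightarrow\mathcal N(0,\Sigma^{-1}),\qquad\hat J/J_n\to_P1,\qquad\hat\Sigma\to_P\Sigma .$$

*Moreover $n\mathfrak M_n\to\operatorname{tr}\Sigma^{-1}/I(\varepsilon)$, so $\mathfrak M_n=o(1/n)$ if and only if $I(\varepsilon)=\infty$. If $I_*(\delta/2)=O(I_*(\delta))$, then*

$$\mathfrak M_n=(1+o(1))\,\frac{\operatorname{tr}\Sigma^{-1}}{n\,I_*(\delta)},\tag{4}$$

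*and smoothed ICA attains this risk.*

The doubling condition for (4) holds whenever $I(\varepsilon)<\infty$ or $\varepsilon$ has an edge. Without it, the two bounds in the setting of (iii) still agree up to replacing $\delta$ by $(1+o(1))\delta$. When $I(\varepsilon)<\infty$, the condition in (iii) follows from the usual product condition $\sqrt n\gamma\delta\to0$. Part (iii) also yields Wald intervals that do not require knowing the convergence rate.

### 3.3 Rates faster than root-n

For noise with an edge, the dependence on both nuisance errors is explicit. The next two results are proved in Appx. C.3 and C.4.

**Proposition 3.2 (Minimax rates at an edge).** *Let $\delta\to0$, and assume (B) and $\gamma\le n^{-\kappa}$. Then*

$$\frac{\delta^{1-\alpha/2}}{\sqrt n}\lesssim\sqrt{\mathfrak M_n}\lesssim\frac{\delta^{1-\alpha/2}}{\sqrt n}+\gamma\delta .$$

*If $\eta\sim\mathcal N(0,1)$, the right side is the exact order of $\sqrt{\mathfrak M_n}$.*

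The demand estimation experiments of Reizinger et al. (2025) use uniform outcome noise, for which the first term is $\sqrt{\delta/n}$. Suppose $g$ is linear in finitely many bounded covariates, while $f$ is nonlinear and learned only at rate $\delta=n^{-1/4}$. Then smoothed ICA has error $n^{-5/8}$, against $n^{-1/2}$ for OML.

**Proposition 3.3 (Exact constant for exponential noise).** *Let $\varepsilon+1$ be standard exponential, and let $-a_0=-1.0187\ldots$ be the largest zero of the derivative of the Airy function $\mathrm{Ai}$. Then $\delta I_*(\delta)\to4a_0^3/(3\sqrt3)$ as $\delta\to0$. Hence, for one treatment with $\operatorname{Var}(\eta)=1$, if $n^{-1+\kappa}\le\delta\to0$ and $n\gamma^2\delta\to0$,*

$$\mathfrak M_n=(1+o(1))\,\frac{3\sqrt3}{4a_0^3}\cdot\frac\delta n .$$

Minimizing Fisher information over a neighborhood is Huber's (1964) idea. Ernst et al. (2022) study a related least favorable perturbation for prediction error.

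### 3.4 Comparison with FastICA and OML in linear PLR

We now return to the setting of Reizinger et al. (2025), with $g(x)=a\cdot x$, $f(x)=b\cdot x$, and $\operatorname{Var}(\eta)=\operatorname{Var}(\varepsilon)=1$. Their theorem requires $n\gtrsim d^3(\log d)^2$. The following consequence of Thm. 3.1 is proved in Appx. C.5. For fixed $d$, it recovers the classical adaptive variance.

**Corollary 3.4 (Linear PLR).** *Let $X$ have $d\le n^{1/2-\kappa}$ independent standardized coordinates with uniformly bounded fourth moments. If $I(\varepsilon)<\infty$, smoothed ICA with least squares nuisance estimates satisfies*

$$\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N(0,1/I(\varepsilon)).$$

*If $I(\varepsilon)=\infty$, its asymptotic variance can be made arbitrarily small.*

With $\kappa_4=\mathbb E\eta^4-3$, the variances stated by Reizinger et al. (2025) are

$$V_{\rm OML}=\frac{\operatorname{Var}(\eta^3)-6\kappa_4-9}{\kappa_4^2},\qquad V_{\rm ICA}=\frac{(|b+a\theta|^2+1)\operatorname{Var}(\eta^3)}{\kappa_4^2}.$$

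Cauchy–Schwarz gives $\operatorname{Var}(\eta^3)\ge(\kappa_4+3)^2$. So $V_{\rm OML}\ge1$ always, and $V_{\rm ICA}\ge1$ when $\kappa_4\ge-3/2$. By contrast, $1/I(\varepsilon)<1$ for every non-Gaussian $\varepsilon$, even when $\eta$ and $X$ are Gaussian.

**Remark 3.1.** For $\kappa_4<-3/2$, the expression $V_{\rm ICA}$ can fall below the information bound. With $a=b=0$, Rademacher $\eta$, and logistic $\varepsilon$, it equals $1/4$ for all $\theta$, while $1/I(\varepsilon)=9/\pi^2$. An asymptotically normal estimator can beat this bound only on a null set of $\theta$ (Bahadur, 1964), so such values are not attainable across the model. The derivation of $V_{\rm ICA}$ whitens with the population covariance, which already determines $\theta$.

## 4 Discussion, Limitations, and Future Work

With independent sources, the accuracy of a treatment effect estimate is set by the information in the outcome noise that survives the nuisance error. Better nuisance estimates can therefore keep improving the rate after the bias has become negligible.

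The results have four limitations. First, they use full independence and do not cover heteroskedastic noise. Second, the estimator needs $\delta$, and for general noise laws the risk is characterized only in the range (A). Third, the theory concerns ICA applied to residuals and says nothing about unmodified FastICA on raw nonlinear data. Fourth, the sample splitting was designed for the proof, and we report no experiments.

Natural next steps are to choose $\delta$ from the data, and to reduce the term $\gamma\delta$ by combining the learned contrast with higher-order OML.

---

# Supplementary Material

## A The Smoothed ICA Algorithm

Let $m=\lfloor n/L^5\rfloor$. A *block* is a set of $m$ observations not used before. Medians are taken entrywise. The variable $Z$ has variance $\pi^2/4$, and the density $\chi_r$ of $rZ$ satisfies $\chi_r\le1/(\pi r)$ and $|\chi_r'|\le\chi_r/r$.

**Newton step** from $\vartheta$, with bandwidth $r$, matrix $\hat\Sigma$, and size $N\ge m$:

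1. On one block, compute $\hat p(x)=m^{-1}\sum_i\chi_r(x-S_i+\vartheta\cdot R_i)$ and $\hat\psi=-\hat p'/\hat p$. With $\tau=L/\sqrt{mr^3}$, set
$$\varphi=\hat\psi\,\mathbf 1\{\sqrt{\hat p}\,|\hat\psi|>7\tau\},\qquad\hat J=\int\varphi^2\hat p .$$
Note that $|\varphi|\le1/r$.
2. On $N$ unused observations, form $V_i=S_i-\vartheta\cdot R_i+rZ_i$ with fresh copies $Z_i$ of $Z$. Let $\hat C$ be the unbiased sample covariance of $R_i$ and $\varphi(V_i)$.
3. Return $\vartheta^+=\vartheta+\hat\Sigma^{-1}\hat C/\hat J$.

**Algorithm 1 (Smoothed ICA).**

1. Let $\hat\Sigma$ and $\hat c$ be the medians, over $\lceil L^2\rceil$ blocks, of the sample versions of $\operatorname{Cov}(R)$ and $\operatorname{Cov}(R,S)$. Set $\vartheta_0=\hat\Sigma^{-1}\hat c$.
2. For $j=0,\dots,\lceil L^2\rceil-1$, set $r_j=\max(2^{-j}n^{-1/3},\delta/L)$. Let $\vartheta_{j+1}$ be the median of $\lceil L^2\rceil$ independent Newton steps from $\vartheta_j$, with $r=r_j$ and $N=m$.
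3. From the last iterate, take one Newton step with $r=\delta/L$ and all remaining data, so that $N=n-O(n/L)$. Output its value $\hat\theta$ and its $\hat J$.

An undefined inverse is replaced by zero.

## B Hellinger Distance and Fisher Information Bounds

Below, $\|\cdot\|$ is the norm of $L^2(\mathbb R,dx)$, and $K_r=I(\varepsilon+rZ)$. Constants may depend on the laws of $\eta,\varepsilon$ and on $\kappa,s$. We use that $H^2$ is jointly convex and decreases under convolution. The triangle inequality gives

$$h(x)\le\omega(t)(1+|x|/t)\qquad\text{for all }t>0.\tag{5}$$

**Lemma B.1.** *Let $H_\Xi$ be the Hellinger distance between the law of $V$ given $\Xi$ and the law of $V$. For bounded $\varphi$ and square-integrable $A=A(\Xi)$,*

$$\big|\|A\varphi(V)\|_2-\|A\|_2\|\varphi(V)\|_2\big|\le\sup|\varphi|\cdot\|AH_\Xi\|_2,\tag{6}$$

$$|\operatorname{Cov}(A,\varphi(V))|\le2\|AH_\Xi\|_2\,\|\varphi(V)\|_2 .\tag{7}$$

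*Consequently $\sqrt{K_r}\lesssim\omega(r)/r$.*

*Proof.* For any laws $P,Q$, the norms of $\varphi$ in $L^2(P)$ and $L^2(Q)$ differ by at most $\sup|\varphi|\,H(P,Q)$. Also, $|P\varphi-Q\varphi|$ is at most $H(P,Q)$ times the sum of these two norms. Apply both facts to the conditional and marginal laws of $V$, and multiply by $|A|$. Minkowski's inequality then gives (6), and Cauchy–Schwarz gives (7).

The score of $V=\varepsilon+rZ$ is $\psi(V)=\mathbb E[\tanh Z\mid V]/r$. By (7),

$$K_r=\operatorname{Cov}(\tanh Z,\psi(V))/r\le2\|H_Z\|_2\sqrt{K_r}/r .$$

With $Z'$ an independent copy of $Z$, convexity and (5) give $\mathbb EH_Z^2\le\mathbb Eh^2(rZ-rZ')\lesssim\omega(r)^2$. ∎

The next lemma is the reason for the hyperbolic secant kernel. After this smoothing, a derivative costs a factor of only $L^2/r$, whatever the underlying law.

**Lemma B.2.** *Let $n^{-A}\le r\le1$ for a fixed $A$. Let $v$ be the square root of a density $P*\chi_r$, or a difference of two such roots. For large $n$ and $j=0,1$,*

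$$\|v^{(j+1)}\|\le(L^2/r)\|v^{(j)}\|+1/n .$$

*Proof.* For $|y|<\pi/2$ we have $\operatorname{Re}\operatorname{sech}(x+iy)>0$ and $|\operatorname{sech}(x+iy)|\le\operatorname{sech}(x)/\cos y$. So $P*\chi_r$ is analytic with positive real part on $|\operatorname{Im}z|<\pi r/2$. Its principal root $\rho$ is analytic there, and $\int|\rho(x+iy)|^2dx\le1/\cos(y/r)$.

Let $\mathcal F$ be the unitary Fourier transform. The Paley–Wiener theorem for strips, applied at $y=\pm r$, gives

$$\int e^{2r|\xi|}|\mathcal F\rho(\xi)|^2d\xi\le2/\cos1 .$$

Split $\int\xi^{2j+2}|\mathcal Fv|^2$ at $|\xi|=L^2/r$. The inner part is at most $(L^2/r)^2\|v^{(j)}\|^2$. The outer part is $O(r^{-2j-2}e^{-L^2})$, which is eventually below $n^{-2}$. ∎

**Lemma B.3.** *Let $\varepsilon$ have an edge of order $\alpha$. For small $t$, we can write $\mu=\mu_0+\mu_1$, where $\mu_0$ is supported on $F_{2t}$ with mass $O(t^\alpha)$, and $I(\mu_1)\lesssim t^{\alpha-2}$. Moreover, $\omega(t)^2\lesssim t^\alpha$ and $I_*(t)\asymp t^{\alpha-2}$.*

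*Proof.* Let $\zeta(x)=\min\{1,(\operatorname{dist}(x,F)/t-1)_+\}$ and $\mu_1=\zeta^2\mu$. Then

$$I(\mu_1)=4\|(\zeta\sqrt{p_\varepsilon})'\|^2\lesssim t^{\alpha-2}+t^{-2}\mu(F_{2t})\lesssim t^{\alpha-2}.$$

Since $H^2$ is subadditive over sums of measures, $\omega(t)^2\le2\mu_0(\mathbb R)+t^2I(\mu_1)/4\lesssim t^\alpha$. Lem. B.1 now gives $I_*(t)\le K_{t/2}\lesssim t^{\alpha-2}$.

For the lower bound, translate and reflect so that $x_0=0$ and $\varepsilon\ge0$. Let $\mathbb EU^2\le t^2$, and suppose $W=\varepsilon+U$ has finite information and root density $\rho$. Chebyshev's inequality gives $\mathbb P(-2t\le W\le3t)\ge\frac34\mu[0,t]$. So $\rho(x_1)^2\gtrsim t^{\alpha-1}$ at some $x_1\in[-2t,3t]$. For $B\ge3$,

$$\mathbb P(W\le-Bt)\lesssim\mathbb E\big[|U|^\alpha\mathbf 1\{|U|\ge Bt\}\big]\le B^{\alpha-2}t^\alpha .$$

So $\rho(x_2)^2\lesssim B^{\alpha-3}t^{\alpha-1}$ at some $x_2\in[-2Bt,-Bt]$. For a large constant $B$,

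$$\|\rho'\|^2\ge\frac{(\rho(x_1)-\rho(x_2))^2}{x_1-x_2}\gtrsim t^{\alpha-2}.\qquad∎$$

## C Proofs

### C.1 Proof of Theorem 3.1(i): Lower bound

**Reduction to unobserved errors.** Let $Q$ be a law of $(\Gamma,\Delta)$ with $\|\Delta\|_2<\delta$. Suppose that either $\Gamma=0$ or the other two constraints of Defn. 3.1 hold strictly. Partition the covariate space into $M$ cells of equal probability. Draw $\theta$ from a prior on the cube, and give each cell an independent value of $(\Gamma,\Delta)$ drawn from $Q$. This defines $g=\hat g+\Gamma$ and $f=\hat q-\theta\cdot\hat g+\Delta$.

Fix $n$ and let $M\to\infty$. By the law of large numbers, the random model lies in $\mathcal P(\gamma,\delta)$ with probability tending to one. The $X_i$ fall in distinct cells with probability at least $1-n^2/M$. On that event, given the $X_i$, the pairs $(\Gamma_i,\Delta_i)$ are independent with law $Q$.

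Estimators can be projected onto the cube, so the loss is at most $4k$. Hence $\mathfrak M_n$ is at least the Bayes risk for $n$ independent draws of $(R,S)$ from (2), with $(\Gamma,\Delta)\sim Q$ unobserved. The same argument applies if $Q$ takes finitely many values depending on $\theta$.

**The Bayes risk.** Take $\Gamma=0$, and take any $U$ with $\mathbb EU^2<\delta^2$. Let $\Delta$ be $U$ plus an independent centered Gaussian, small enough that $\mathbb E\Delta^2<\delta^2$. The model $S=\theta\cdot\eta+\varepsilon+\Delta$ then has a smooth positive error density. Its information matrix is $I(\varepsilon+\Delta)\Sigma\preceq I(\varepsilon+U)\Sigma$.

The prior $\prod_j\cos^2(\pi\theta_j/2)$ vanishes on the boundary of the cube and has information $\pi^2\mathrm{Id}$. The van Trees inequality (see Gill and Levit, 1995) bounds the Bayes error matrix below by the inverse of the sum of the sample and prior information matrices. Thus

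$$\mathfrak M_n\ge\operatorname{tr}\big[(nI(\varepsilon+U)\Sigma+\pi^2\mathrm{Id})^{-1}\big].$$

Optimize over $U$. Since $I_*$ is finite and convex in $\delta^2>0$, it is continuous, and the claim follows. ∎

### C.2 Proof of Theorem 3.1(ii) and (iii): Upper bound

An event is *overwhelmingly likely* if it fails with probability $O(n^{-A})$ for every $A$. All bounds below are uniform over the class and hold for large $n$. Since $I_*(2\delta)\le K_\delta\lesssim\omega(\delta)^2/\delta^2$, condition (3) implies $\gamma\lesssim n^{-\kappa}$.

We first analyze one Newton step. Fix a bandwidth $r$ used by Alg. 1, and fix $\vartheta$ and $\hat\Sigma$ such that

$$|u|\le r/L^6\ \text{ for }u=\theta-\vartheta,\qquad|\hat\Sigma-\Sigma|\le L^{-4}.\tag{8}$$

Put $J=I(\varepsilon+\Delta+rZ)$, so that $1\lesssim J\le r^{-2}$. Let

$$V=\varepsilon+\Delta+u\cdot R+rZ$$

have density $p$, root density $\rho$, and score $\psi=-p'/p$. Then $\mathbb E\hat p=p$ and $|\psi|\le1/r$. The information that lies below the threshold is measured by

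$$\Lambda=\int\min(\tau^2,\psi^2p)\,dx .$$

**Lemma C.1.** *For some $c>0$,*

$$\text{(a) }mr^2J\ge n^c,\qquad\text{(b) }\gamma\,\omega(Lr)\le n^{-c}r\sqrt J,\qquad\text{(c) }\Lambda\le n^{-c}J .$$

*Proof.* Put $\bar\delta=Lr\ge\delta$. The variable $D=V-\varepsilon$ is independent of $\varepsilon$, and $\|D\|_2\le2\bar\delta$. Also $J\ge I_*(2\bar\delta)$ and $\tau^2\lesssim L^{10}/(n\bar\delta^3)$.

Under (A) we have $\delta/L\ge n^{-1/3}$, so $\bar\delta=\delta$. Then (a) follows from $n\delta^2\ge n^\kappa$, and (b) follows from (3). Under (B), Lem. B.3 gives $J\gtrsim\bar\delta^{\alpha-2}$ and $\omega(\bar\delta)^2\lesssim\bar\delta^\alpha$. Then (a) follows from $n\bar\delta^\alpha\ge n^\kappa$, and (b) follows from $\gamma\lesssim n^{-\kappa}$.

For (c) under (A), take $M=\bar\delta^{-2/s}n^\beta$ with $\beta>0$ small. Then

$$\Lambda\le4M\tau^2+r^{-2}\,\mathbb P(|V|>2M)\lesssim\frac{L^{10}n^\beta}{n\bar\delta^{3+2/s}}+\frac{L^2}{\bar\delta^2}\Big(\frac1{M^s}+\frac{\bar\delta^2}{M^2}\Big),$$

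which is polynomially small. With $s=2$, the same bound covers (B) when $\bar\delta>n^{-1/5}$.

It remains to treat (B) with $\bar\delta\le n^{-1/5}$. Apply Lem. B.3 at $t=\bar\delta n^\beta$, where $\beta=\min(\kappa/2,1/10)$. Let $p_i$ be the density of $\mu_i$ convolved with the law of $D$. By Cauchy–Schwarz,

$$\frac{p'^2}p\le\frac{p_0'^2}{p_0}+\frac{p_1'^2}{p_1}\le\frac{p_0}{r^2}+\frac{p_1'^2}{p_1}.$$

The last term integrates to at most $I(\mu_1)$. The mass of $p_0$ outside $F_{3t}$ is at most $\mu_0(\mathbb R)\mathbb P(|D|>t)\lesssim t^{\alpha-2}\bar\delta^2$. Hence $\Lambda\lesssim t\tau^2+L^2t^{\alpha-2}$, and

$$\Lambda/J\lesssim L^{10}n^{\beta-\kappa}+L^2n^{-\beta(2-\alpha)}.\qquad∎$$

By (b) and Lem. B.1,

$$\gamma\sqrt{K_r}\lesssim n^{-c}\sqrt J.\tag{9}$$

The next lemma applies the hard-thresholding argument of Donoho and Johnstone (1994) to the score.

**Lemma C.2.** *It is overwhelmingly likely that*

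$$\|\varphi\rho-\psi\rho\|+\|\varphi\sqrt{\hat p}-\psi\rho\|\le L^{-4}\sqrt J.\tag{10}$$

*Proof.* Call a point $x$ *good* if $|\hat p-p|$ and $r|\hat p'-p'|$ are both at most $r\tau(\rho+r\tau)$ at $x$. The summands of $\hat p$ and $r\hat p'$ are bounded by $1/(\pi r)$ and have second moments at most $p/(\pi r)$. By Bernstein's inequality, each $x$ is good with probability at least $1-4e^{-L^2}$.

At a good point, use the identity $p(\hat\psi-\psi)=(p-\hat p)\hat\psi-(\hat p'-p')$ if $\rho\ge r\tau$, and the bound $|\hat\psi-\psi|\le2/r$ otherwise. In both cases,

$$|\sqrt{\hat p}-\rho|\le2r\tau,\qquad\rho|\hat\psi-\psi|\le4\tau,\qquad|\hat\psi\sqrt{\hat p}-\psi\rho|\le6\tau .$$

If the point passes the threshold, then $|\psi|\rho>\tau$, and both errors in (10) are pointwise at most $6\tau$. If it does not, both errors equal $|\psi|\rho\le13\tau$. So the good points contribute at most $169\Lambda$ to each squared norm.

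At the other points, both squared errors are at most $4(p+\hat p)/r^2$. We have $\mathbb E\hat p^2\le p/r$ and $\int\sqrt p\le\sqrt{\pi(1+\mathbb EV^2)}$. By Cauchy–Schwarz, these points contribute $O(r^{-5/2}e^{-L^2/2})$ in expectation. Markov's inequality and Lem. C.1(c) finish the proof. ∎

**Lemma C.3.** *Condition on a training block that satisfies (10). Then $\hat J=J(1+O(L^{-4}))$ and*

$$\vartheta^+-\theta=B+\frac G{\sqrt{NJ}},\qquad|B|\lesssim L^{-4}|u|+\frac{\gamma\,\omega(\delta)}{\sqrt J}.$$

*Here $B$ is deterministic, $\mathbb EG=0$, $\operatorname{Cov}(G)\to\Sigma^{-1}$, and $G\Rightarrow\mathcal N(0,\Sigma^{-1})$.*

*Proof.* **Step 1: the information is stable in $u$.** Let $\rho_0$ and $\rho_1$ be the root densities of $\varepsilon+\Delta+rZ$ and $V-u\cdot\eta$. Then $4\|\rho_0'\|^2=J$. Given $\eta$, the variable $V$ has root density $\rho_\eta=\rho_1(\cdot-u\cdot\eta)$. Convexity of $H^2$ and (9) give

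$$\|\rho_1-\rho_0\|\le\tfrac12|u|\gamma\sqrt{K_r}\lesssim|u|\sqrt J,\qquad\|\rho-\rho_1\|\lesssim|u|\,\|\rho_1'\| .$$

Apply Lem. B.2 and (8) to $\rho_1-\rho_0$, then to $\rho-\rho_1$, then to $\rho_1$. This yields

$$\|\rho_1'-\rho_0'\|+\|\rho'-\rho_1'\|\lesssim L^{-4}\sqrt J,\qquad\|\rho_1''\|\lesssim L^2\sqrt J/r .$$

Since $\psi\rho=-2\rho'$, (10) shows that

$$\hat J,\qquad\mathbb E\varphi(V)^2,\qquad-2\int\varphi\rho\rho_1'\qquad\text{all equal}\quad J(1+O(L^{-4})).\tag{11}$$

The same holds for $\operatorname{Var}\varphi(V)$, because $\mathbb E\psi(V)=0$. Finally,

$$H_\eta=\|\rho_\eta-\rho\|\lesssim|u|(1+|\eta|)\sqrt J.\tag{12}$$

**Step 2: the drift.** Since $\mathbb E\eta=0$ and $\rho_\eta^2=2\rho\rho_\eta-\rho^2+(\rho_\eta-\rho)^2$,

$$\operatorname{Cov}(\eta,\varphi(V))=2\int\varphi\rho\,\mathbb E[\eta\rho_\eta]+\int\varphi\,\mathbb E[\eta(\rho_\eta-\rho)^2].$$

By (12), the last integral is $O(|u|^2J/r)$. Taylor's formula in $L^2$ gives

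$$\big\|\mathbb E[\eta\rho_\eta]+\Sigma u\,\rho_1'\big\|\le\tfrac12|u|^2\,\mathbb E|\eta|^3\,\|\rho_1''\|\lesssim L^{-4}|u|\sqrt J .$$

With (11), we obtain

$$\operatorname{Cov}(\eta,\varphi(V))=J\big(\Sigma u+O(L^{-4}|u|)\big).\tag{13}$$

**Step 3: the confounding.** Given $X$, the variable $V$ is $\varepsilon+u\cdot\eta+rZ$ shifted by $\Delta+u\cdot\Gamma$. A shift by $x$ moves the law of $\varepsilon+u\cdot\eta+rZ$ by at most $\min\{h(x),|x|\sqrt{K_r}/2\}$ in Hellinger distance. Compare $X$ with an independent copy, and use convexity, the triangle inequality, and (5). This gives

$$H_X\lesssim\omega(\delta)(1+|\Delta|/\delta)+|u|\sqrt{K_r}\,(|\Gamma|+\gamma).$$

Let a subscript $\circ$ denote centering. By Defn. 3.1 and (9),

$$\|\Gamma_\circ H_X\|_2\lesssim\gamma\omega(\delta)+n^{-c}|u|\sqrt J .$$

Now (7), (6), and Lem. C.1(b) give

$$|\operatorname{Cov}(\Gamma,\varphi(V))|\lesssim\gamma\omega(\delta)\sqrt J+n^{-c}|u|J,\qquad\|\Gamma_\circ\varphi(V)_\circ\|_2=o(\sqrt J).\tag{14}$$

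Put $C=\operatorname{Cov}(R,\varphi(V))$ and $B=-u+\hat\Sigma^{-1}C/\hat J$. The bound on $B$ follows from (8), (11), (13), and (14).

**Step 4: the fluctuation.** We have $G=\sqrt{NJ}\,\hat\Sigma^{-1}(\hat C-C)/\hat J$, where

$$\hat C=\frac1N\sum_iR_{i\circ}\varphi(V_i)_\circ-\frac1{N(N-1)}\sum_{i\ne j}R_{i\circ}\varphi(V_j)_\circ .$$

The second term has mean zero and $L^2$ norm $O(\sqrt J/N)$. By (14), the variable $\sqrt{N/J}(\hat C-C)$ is therefore within $o(1)$ in $L^2$ of the normalized centered sum of $N$ copies of $W=\eta\,\varphi(V)_\circ/\sqrt J$.

For any $A=A(\eta)$ with $|A|\le|\eta|$, (6), (11), and (12) give

$$\|A\varphi(V)_\circ\|_2/\sqrt J=\|A\|_2+O(L^{-4}).\tag{15}$$

Taking $A$ linear shows that $\mathbb EWW^\top\to\Sigma$. By (13), $|\mathbb EW|\lesssim|u|\sqrt J\le L^{-6}$.

For fixed $\lambda>0$, the event $|W|>\lambda\sqrt N$ forces $|\eta|>\lambda r\sqrt{NJ}/2$. This level tends to infinity by Lem. C.1(a). Applying (15) to $|\eta|$ times the indicator of exceeding that level verifies Lindeberg's condition. The claims on $G$ follow. ∎

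**The pilot.** The sample covariances in phase 1 have variances $O(1/m)$, by independence and Defn. 3.1. By the inequalities of Chebyshev and Hoeffding, it is overwhelmingly likely that their medians are within $O(m^{-1/2})$ of

$$\operatorname{Cov}(R)=\Sigma+O(\gamma^2)\qquad\text{and}\qquad\operatorname{Cov}(R,S)=\operatorname{Cov}(R)\theta+O(\gamma\delta).$$

In that case $|\vartheta_0-\theta|\lesssim m^{-1/2}+\gamma\delta$. Since $r_0=\max(n^{-1/3},\delta/L)$ and $\gamma\lesssim n^{-\kappa}$, condition (8) holds at $r_0$.

**The iteration.** Suppose (8) holds at stage $j$. Let $e_j=(m^{-1/2}+\gamma\omega(\delta))/\sqrt J$, with $J$ evaluated at $r_j$. By Lems. C.2 and C.3 and Chebyshev's inequality, each Newton step has error $O(L^{-4}|\vartheta_j-\theta|+e_j)$ with conditional probability at least $0.9$. So it is overwhelmingly likely that the median satisfies

$$|\vartheta_{j+1}-\theta|\lesssim L^{-4}|\vartheta_j-\theta|+e_j.\tag{16}$$

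Lem. C.1 gives $e_j\lesssim n^{-c/2}r_j$, and $r_{j+1}\ge r_j/2$. Hence (8) holds at stage $j+1$. A union bound covers all stages.

Since $\delta$ is bounded below by a power of $n$, we have $r_j=\delta/L$ and $J=J_n$ after $O(L)$ stages. At least $L^2/2$ stages remain. By (16), the last iterate has error

$$|u|\lesssim\frac{m^{-1/2}+\gamma\omega(\delta)}{\sqrt{J_n}}+2^{-L^2/2}.$$

The second term is negligible, because $J_n\le L^2/\delta^2$ is polynomially bounded.

**The last step.** Since $m^{-1/2}\lesssim L^{5/2}n^{-1/2}$, Lem. C.3 gives, on an overwhelmingly likely event determined by the earlier blocks,

$$\sqrt{nJ_n}\,(\hat\theta-\theta)=\sqrt{n/N}\,G+O\big(L^{-3/2}+\sqrt n\,\gamma\omega(\delta)\big).$$

Projection onto the cube cannot increase the error, and it bounds the loss off this event. This proves the risk bound in (ii). The bound on $J_n$ follows from $\mathbb E(\Delta+\delta Z/L)^2\le\delta^2(1+\pi^2/(4L^2))$.

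The same display proves the limit law in (iii). Consistency of $\hat J$ and $\hat\Sigma$ follows from (11) and (8). The limit of $n\mathfrak M_n$ follows from (i), (ii), and $I_*(\delta)\to I(\varepsilon)$. Finally, convexity in $\delta^2$ gives

$$0\le I_*(\delta)-I_*((1+1/L)\delta)\lesssim I_*(\delta/2)/L,$$

so (i) and (ii) yield (4) under the doubling condition. ∎

### C.3 Proof of Proposition 3.2

By Lem. B.3, $\omega(\delta)\lesssim\delta\sqrt{I_*(2\delta)}$. So (3) holds after decreasing $\kappa$. Both displayed bounds now follow from Thm. 3.1 and $I_*(\delta)\asymp\delta^{\alpha-2}$.

For $\eta\sim\mathcal N(0,1)$, we prove a version of the Gaussian barrier of Jin et al. (2025) that holds for our fixed law of $\varepsilon$. In the reduction of Appx. C.1, take $\Gamma=\gamma\xi/2$ and $\Delta=\pm\delta\xi/2$ with $\xi\sim\mathcal N(0,1)$. For $\gamma>0$ the constraints hold strictly.

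Write $\xi=\beta R+\xi^\perp$, where $\beta=2\gamma/(4+\gamma^2)$ and $\xi^\perp$ is a centered Gaussian independent of $R$. Then

$$S=(\theta\pm\delta\beta/2)R+\varepsilon\pm\delta\xi^\perp/2 .$$

The two choices $\theta=\mp\delta\beta/2$ give the same law of $(R,S)$. Hence $\sqrt{\mathfrak M_n}\ge\delta\beta/2\ge\gamma\delta/5$. ∎

### C.4 Proof of Proposition 3.3

Translation does not change $I_*$, so let $\varepsilon$ be standard exponential. Put $v(y)=\mathrm{Ai}(-y)/\mathrm{Ai}(-a_0)$ for $y\le a_0$, and $v(y)=1$ for $y>a_0$. Then $\Phi=v^2$ is a distribution function, $v'(a_0)=0$, and $v''=-yv$ on $y<a_0$. Integration by parts and the identity $(y^2v^2+yv'^2-vv')'=3yv^2$ give

$$\int v'^2=\int_{-\infty}^{a_0}yv^2\,dy=\frac{a_0^2}3,\qquad\int y^2\,d\Phi=a_0^2-\frac{2a_0^2}3=\frac{a_0^2}3 .$$

Set $\sigma=\sqrt3\,\delta/a_0$. We must show that $\sigma I_*(\delta)\to4a_0^2/3$.

**Upper bound.** Let $U/\sigma\sim\Phi$, so that $\mathbb EU^2=\delta^2$. Let $\ell$ and $p$ be the densities of $U$ and $\varepsilon+U$. Then $p'=\ell-p$, so

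$$I(\varepsilon+U)=\int\frac{\ell^2}p-1=\frac1\sigma\int\frac{\Phi'(y)^2}{p(\sigma y)}\,dy-1,\qquad p(\sigma y)=\int_{z\le y}e^{-\sigma(y-z)}d\Phi(z).$$

As $\sigma\to0$, $p(\sigma y)\to\Phi(y)$. For $\sigma\le1$ and $y\le a_0$,

$$p(\sigma y)\ge e^{-1}(\Phi(y)-\Phi(y-1))\gtrsim\Phi(y),$$

because $\Phi(y-1)/\Phi(y)$ is continuous, is below one, and tends to zero at $-\infty$. Dominated convergence gives $\sigma I(\varepsilon+U)\to4\int v'^2=4a_0^2/3$.

**Lower bound.** Let $\mathbb EU^2\le\delta^2$, and suppose $W=\varepsilon+U$ has finite information and score $\psi$. The function $w=v'/v$ is locally Lipschitz, is $O(1+|y|^{1/2})$, and satisfies $w'+w^2=-y\mathbf 1\{y<a_0\}$. Take $\phi(x)=-2w(x/\sigma)/\sigma$. Expanding $\mathbb E(\psi-\phi)^2(W)\ge0$ and integrating by parts gives

$$I(W)\ge\mathbb E[2\phi'(W)-\phi(W)^2]=\frac4{\sigma^2}\,\mathbb E\Big[\frac W\sigma\mathbf 1\{W<\sigma a_0\}\Big].$$

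Given $U=\sigma z$ with $z<a_0$, the last expectation equals

$$\sigma\int_z^{a_0}ye^{-\sigma(y-z)}dy\ge\frac\sigma2(a_0^2-z^2)-\sigma^2a_0^2(a_0+|z|).$$

For $z\ge a_0$ it is zero, and the same lower bound holds. Averaging with $\mathbb E(U/\sigma)^2\le a_0^2/3$ gives $I(W)\ge4a_0^2/(3\sigma)-O(1)$, uniformly in $U$.

Finally, $\omega(\delta)^2\lesssim\delta$ by Lem. B.3, so (4) applies and gives the stated risk. ∎

### C.5 Proof of Corollary 3.4

Fit $\hat g$ and $\hat q$ by least squares on $\lfloor n/L\rfloor$ held-out observations. The normalized Gram matrix has expected squared Frobenius error $O(d^2L/n)=o(1)$. The regression errors $\eta$ and $\theta\eta+\varepsilon$ are independent of $X$. So both coefficient errors are $O_P(\sqrt{dL/n})$.

The errors $\Gamma,\Delta$ are linear forms in $X$, so their $L^4$ and $L^2$ norms are comparable. With probability tending to one, the constraints of Defn. 3.1 therefore hold with $\gamma=n^{-1/4-\kappa/3}$ and $\delta=n^{-1/4+\kappa/4}$.

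Case (A) holds with $s=2$. If $I(\varepsilon)<\infty$, then $\gamma\omega(\delta)\lesssim\gamma\delta=o(n^{-1/2})$. Also $I_*(2\delta)\le J_n\le I(\varepsilon)$, so $J_n\to I(\varepsilon)$. Thm. 3.1(iii), applied conditionally on the held-out data, gives the limit law.

If $I(\varepsilon)=\infty$, first add independent $\mathcal N(0,\sigma^2)$ noise to $Y$. The resulting outcome noise has finite information, which tends to infinity as $\sigma\to0$ by lower semicontinuity. ∎
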